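# Ky Fan's Inequality for Sums of Quasiconvex Functions of Separate Variables. Equilibria and P-Equilibria of Discontinuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite product of compact convex sets, Ky Fan's inequality remains true when the bifunction is, in its second argument, a sum or any other nondecreasing function of quasiconvex functions of the separate variables. The proof uses the Euler characteristic of step functions. Consequently, a game with compact convex strategy sets and costs quasiconvex in each player's own variable has a Nash equilibrium whenever its Nikaidô–Isoda bifunction is upper semicontinuous in the first argument. For such games with a prescribed influence graph, semicontinuity can be weakened to transfer closedness, or to the single deviation property, if and only if no directed cycle has an exit. The weaker conditions therefore suffice for two players, but not in general for three. For generalized games with compact convex data in locally convex spaces and continuous non-self constraint maps, a constrained single deviation property guarantees P-equilibria exactly for the graphs in which each player influences at most one other.

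*Keywords:* Ky Fan inequality, quasi-equilibrium problems, discontinuous games, Nikaidô–Isoda bifunction, finite intersection property, non-self maps.

*2020 Mathematics Subject Classification:* 47H10, 49J53, 52B45, 91A10.

## 1. Introduction

Let $f:Z\times Z\to\mathbb R$ be a bifunction and let $K:X\rightrightarrows Z$ and $P:Z\rightrightarrows X$ be set-valued maps. Following Aussel and Cotrina [1], a point $\hat x\in X$ is a *P-solution* of the quasi-equilibrium problem if some $\hat z\in Z$ satisfies

$$\hat x\in P(\hat z),\qquad \hat z\in K(\hat x),\qquad f(\hat z,y)\ge 0\ \text{ for all } y\in K(\hat x). \tag{1}$$

This notion covers classical equilibrium problems and the projected solutions of [2, 10]. A game with strategy sets $Z_1,\dots,Z_p$ and costs $\theta_1,\dots,\theta_p$ takes the form (1) through the Nikaidô–Isoda bifunction [21]

$$f^{NI}(z,y)=\sum_{\nu=1}^p\big[\theta_\nu(y^\nu,z^{-\nu})-\theta_\nu(z)\big].$$

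Under transfer closedness and compactness assumptions, Theorems 4.7 and 5.7 of [1] characterize solvability by the finite intersection property of a family of sets. For a Nash game these sets are

$$U(y)=\{z\in Z:\ f^{NI}(z,y)\ge0\},\qquad y\in Z. \tag{2}$$

Related characterizations appear in [5, 20]. To use them, one needs to know when the finite intersection property holds.

If each cost is convex in the player's own variable and the sets (2) are closed, Ky Fan's inequality [13] gives the answer. The usual assumption in game theory, however, is quasiconvexity. Then $f^{NI}(z,\cdot)$ is a sum of quasiconvex functions of separate variables, and such a sum is quasiconvex only under severe restrictions [11]. Earlier work avoids this difficulty in several ways. Baye, Tian and Zhou [5] impose a convexity condition on the sum itself. Cotrina and García [9] change the bifunction. Reny [24] and his successors [4, 18, 26] use conditions on the payoffs that individual players can secure.

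We treat the quasiconvex case directly and obtain three results.

1. **Closed sets.** On a product of compact convex sets, Ky Fan's inequality holds for sums of quasiconvex functions of separate variables (Theorem 4.3). In a quasiconvex game with any finite number of players, closedness of the sets (2) implies their finite intersection property (Theorem 5.1). For these games, the condition in [20, Theorem 7.1] and [1, Corollary 5.9] is thus automatically satisfied.

2. **Transfer closed sets.** Fix a directed graph recording whose strategy may enter whose cost. Transfer closedness of $U$ gives an equilibrium in every compact quasiconvex game on this graph if and only if no directed cycle has an exit. The same holds for the weaker single deviation property (Theorem 5.4).

3. **Non-self constraint maps.** Consider quasiconvex generalized games with compact convex data in locally convex spaces, continuous $K$ and upper semicontinuous $P$. A constrained single deviation property guarantees a P-equilibrium if and only if each vertex of the graph has at most one outgoing arc (Theorem 5.8).

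The single deviation property was introduced by Reny [25] and, under another name, by Nessah and Tian [19]. Reny showed by a three-player example that it does not suffice for compact quasiconvex games. Prokopovych [23] obtained a two-player theorem, with a variant of the property, for strategy sets in the real line. Our second result covers two players in arbitrary Hausdorff topological vector spaces, and its counterexamples satisfy the stronger hypothesis of transfer closedness. To our knowledge, the three results are new.

Section 2 fixes the notation and Section 3 introduces separable convexity. The general existence theorems are proved in Section 4. Section 5 deals with games.

## 2. Notations and preliminaries

Throughout, $E_1,\dots,E_p$ are real Hausdorff topological vector spaces and $Z_\nu\subset E_\nu$ are non-empty convex sets. We put $E=\prod_\nu E_\nu$ and $Z=\prod_\nu Z_\nu$, and write $z=(z^\nu,z^{-\nu})$. A *product of polytopes* is a set $\prod_\nu A_\nu$ in which each $A_\nu\subset E_\nu$ is the convex hull of a non-empty finite set. Every finite subset of $Z$ lies in a product of polytopes contained in $Z$.

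A set-valued map $T$ between topological spaces

- has *open fibres* if $T^{-1}(y)=\{x: y\in T(x)\}$ is open for every $y$;
- is *lower semicontinuous* if $\{x:T(x)\cap V\neq\emptyset\}$ is open for every open $V$;
- is *transfer closed valued* if $\bigcap_xT(x)=\bigcap_x\operatorname{cl}T(x)$.

For the map (2), the last property is the diagonal transfer continuity of [5].

In problem (1), $X$ is a non-empty topological space, and no inclusion between $K(X)$ and $X$ is assumed. As in [1], we put $S(x,z)=P(z)\times K(x)$, so that

$$\operatorname{Fix}(S)=\{(x,z)\in X\times Z:\ x\in P(z),\ z\in K(x)\}.$$

The following fixed point theorem is needed only in Section 5.

**Theorem 2.1.** ([12, 14]) *Let $C$ be a non-empty compact convex subset of a locally convex Hausdorff space. Every map $T:C\rightrightarrows C$ with closed graph and non-empty convex values has a fixed point.*

A *box* in $\mathbb R^d$ is a set $B=\prod_k[a_k,b_k]$ with $a_k\le b_k$. Its dimension is the cardinality of $I(B)=\{k:a_k<b_k\}$. For $w\in\mathbb R^d$, $I\subset\{1,\dots,d\}$ and $\sigma\in\{-1,0,1\}^d$, let

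$$H_I(w)=\{y:\ y_k=w_k\text{ for all }k\notin I\},\qquad O_\sigma(w)=\{y:\ \sigma_k(y_k-w_k)\le0\text{ for all }k\}.$$

The affine hull of $B$ is $\operatorname{aff}B=H_{I(B)}(w)$, for any $w\in B$.

## 3. Separable convexity

**Definition 3.1.** A set $Q\subset E$ is *separably convex* if there are quasiconvex functions $h_\nu:E_\nu\to\mathbb R$ such that

$$y\in Q\ \text{ and }\ h_\nu(v^\nu)\le h_\nu(y^\nu)\text{ for all }\nu\quad\Longrightarrow\quad v\in Q. \tag{3}$$

A function $h:Z\to\mathbb R$ is *separably quasiconvex* if

$$h(y)=\Psi\big(h_1(y^1),\dots,h_p(y^p)\big),$$

where each $h_\nu:Z_\nu\to\mathbb R$ is quasiconvex and $\Psi$ is nondecreasing in each argument.

No continuity is required. For $p=1$ these notions are ordinary convexity and quasiconvexity. Sums, maxima and minima are admissible choices of $\Psi$.

**Remark 3.2.** Let $Q\subset A=\prod_\nu A_\nu$, with each $A_\nu$ convex. It suffices to have quasiconvex functions $h_\nu$ on $A_\nu$ for which (3) holds whenever $v\in A$. Indeed, one may then use the functions equal to $\arctan h_\nu$ on $A_\nu$ and to $2$ elsewhere. In particular, the following sets are separably convex:

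- products of convex sets;
- intersections of a separably convex set with a product of convex sets;
- strict sublevel sets of separably quasiconvex functions. □

**Example 3.3.** In $\mathbb R\times\mathbb R$, the cross $\{y:y^1=c\text{ or }y^2=c\}$ is separably convex, with $h_\nu=|\cdot-c|$. The crosses for $c=0$ and $c=1$ meet in $\{(0,1),(1,0)\}$. This set is not separably convex: according to the order of $h_1(0)$ and $h_1(1)$, condition (3) would force it to contain $(0,0)$ or $(1,1)$. So the class is not stable under intersection, and arguments based on convex hulls do not carry over. □

The next example shows that convexity in each variable separately would not suffice for Ky Fan's inequality.

**Example 3.4.** On $Z=[-1,1]^2$, let $f(z,y)=\langle z,y-z\rangle+(y^1-z^1)(y^2-z^2)$. This bifunction is continuous, vanishes on the diagonal and is affine in each $y^\nu$. If $z^\nu\ne0$, then $f(z,(0,z^{-\nu}))<0$. If $z=0$, then $f(z,(1,-1))<0$. Hence the equilibrium problem has no solution. □

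We shall use separable convexity through the following separation property. The patterns of orthants met by a convex set were studied by Lawrence [17].

**Lemma 3.5.** *Let $E_\nu=\mathbb R^{d_\nu}$ and $d=\sum_\nu d_\nu$. If a separably convex set $Q\subset\mathbb R^d$ misses $H_I(w)$, then it misses $O_\sigma(w)$ for some $\sigma$ with $\{k:\sigma_k=0\}=I$.*

**Proof.** Write $H_I(w)=\prod_\nu H_\nu$ and take $h_\nu$ as in (3). The set

$$M_\nu=\{u\in\mathbb R^{d_\nu}:\ h_\nu(u)<h_\nu(v)\text{ for all }v\in H_\nu\}$$

is convex and misses $H_\nu$.

If $R$ is convex and $M_\nu\cap R$ misses the hyperplane $\{u_k=w_k\}$, then $M_\nu\cap R$ misses one of the two closed half-spaces bounded by it. We can therefore replace the equations defining $H_\nu$, one at a time, by inequalities $\sigma_k(u_k-w_k)\le0$ with $\sigma_k=\pm1$, keeping the solution set disjoint from $M_\nu$. Call the final set $O_\nu$. Putting $\sigma_k=0$ for $k\in I$, we have $\prod_\nu O_\nu=O_\sigma(w)$.

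Suppose that $y\in Q\cap O_\sigma(w)$. Since $y^\nu\notin M_\nu$, there is $v^\nu\in H_\nu$ with $h_\nu(v^\nu)\le h_\nu(y^\nu)$. By (3), $v\in Q\cap H_I(w)$, a contradiction. □

## 4. Existence of solutions

We first prove an existence principle in $\mathbb R^d$, and then pass to topological vector spaces.

### 4.1. An existence principle on boxes

**Theorem 4.1.** *Let $Q:\mathbb R^d\rightrightarrows\mathbb R^d$ satisfy $w\notin Q(w)$ for all $w$. Assume that, for every $w$ and every $I\subset\{1,\dots,d\}$:*

(a) *if $Q(w)$ misses $H_I(w)$, then it misses $O_\sigma(w)$ for some $\sigma$ with $\{k:\sigma_k=0\}=I$;*

(b) *if $Q(w)$ meets $H_I(w)$, then some $y\in H_I(w)$ belongs to $Q(w')$ for all $w'\in H_I(w)$ near $w$.*

*Then every box $B$ contains a point $w$ with $Q(w)\cap B=\emptyset$.*

The proof uses the Euler characteristic as a linear functional on step functions, a construction that goes back to Hadwiger; see [16]. The operators $D^\sigma$ below play the role of Banchoff's critical point indices [3].

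Let $\mathcal F_n$ be the real linear span of the indicator functions $\mathbf 1_B$ of boxes of dimension at most $n$, and let $\mathcal F_{-1}=\{0\}$. For $\varphi\in\mathcal F_d$ and $\eta=\pm1$, put

$$(L_k^\eta\varphi)(w)=\lim_{t\downarrow0}\varphi(w+t\eta e_k),\qquad L_k^0=0,\qquad D^\sigma=\prod_{k=1}^d(\mathrm{Id}-L_k^{\sigma_k}).$$

The operator $L_k^\eta$ acts only on the $k$-th factor of $\mathbf 1_B$. In one variable,

$$L^{+1}\mathbf 1_{[a,b]}=\mathbf 1_{[a,b]}-\mathbf 1_{\{b\}},\qquad L^{-1}\mathbf 1_{[a,b]}=\mathbf 1_{[a,b]}-\mathbf 1_{\{a\}},\qquad L^\eta L^\eta=L^\eta. \tag{4}$$

Thus these operators preserve $\mathcal F_d$, operators with different indices $k$ commute, and

$$D^\sigma\mathbf 1_B=\mathbf 1_{B^\sigma},\qquad\text{where } B^\sigma=\{w\in B:\ B\subset O_\sigma(w)\}. \tag{5}$$

For $\sigma=(1,\dots,1)$ the face $B^\sigma$ is a single point. Hence

$$\chi(\varphi)=\sum_{w\in\mathbb R^d}(D^{(1,\dots,1)}\varphi)(w)$$

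is a finite sum. It defines a linear functional on $\mathcal F_d$ with $\chi(\mathbf 1_B)=1$ for every box $B$.

**Proof of Theorem 4.1.** Call a pair $(w,\sigma)$ *free* if $Q(w)\cap O_\sigma(w)=\emptyset$, and consider the linear space

$$\mathcal N=\{\varphi\in\mathcal F_d:\ (D^\sigma\varphi)(w)=0\text{ for every free pair }(w,\sigma)\}.$$

We claim that $\chi$ vanishes on $\mathcal N$. The theorem follows from this claim. Indeed, $\chi(\mathbf 1_B)=1$ gives $\mathbf 1_B\notin\mathcal N$, so by (5) some free pair satisfies $w\in B\subset O_\sigma(w)$.

We show by induction on $n$ that $\chi=0$ on $\mathcal N\cap\mathcal F_n$. The case $n=-1$ is trivial. Let $n\ge0$ and $\varphi\in\mathcal N\cap\mathcal F_n$.

*Step 1: subdivision.* Cutting an $n$-dimensional box into two along a coordinate hyperplane expresses its indicator as the sum of the two new indicators, modulo $\mathcal F_{n-1}$. Cutting along a common grid, we can write

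$$\varphi=\sum_{C\in\mathcal C}c_C\mathbf 1_C+\psi,\qquad\psi\in\mathcal F_{n-1}. \tag{6}$$

Here $\mathcal C$ is a finite family of $n$-dimensional boxes, and distinct members with the same affine hull have disjoint relative interiors.

Call $C$ *critical* if $Q(w)\cap\operatorname{aff}C=\emptyset$ for some $w\in C$. Call it *regular* if some $y\in\operatorname{aff}C$ belongs to $Q(w)$ for all $w\in C$. If $C$ is not critical, then (b) applies at each of its points. By the Lebesgue number lemma, $C$ can then be cut into finitely many regular boxes. We may therefore assume that each member of $\mathcal C$ is critical or regular.

*Step 2: if $C$ is critical, then $c_C=0$.* Let $I=I(C)$ and take $w\in C$ with $Q(w)\cap H_I(w)=\emptyset$. By (a), there is a free pair $(w,\sigma)$ with $\{k:\sigma_k=0\}=I$. Choose $\eta$, with $\eta_k=\pm1$ on $I$ and $\eta_k=0$ elsewhere, such that $w+t\eta$ lies in the relative interior of $C$ for small $t>0$. Put

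$$T=\prod_{k\in I}L_k^{\eta_k}\prod_{k\notin I}(\mathrm{Id}-L_k^{\sigma_k}).$$

Writing $L=\mathrm{Id}-(\mathrm{Id}-L)$ shows that $T$ is a linear combination of operators $D^\tau$ with $\tau_k=\sigma_k$ for $k\notin I$. For such $\tau$ we have $O_\tau(w)\subset O_\sigma(w)$, so $(w,\tau)$ is free. Hence $(T\varphi)(w)=0$.

Now let $B$ be a box of dimension at most $n$ with $(T\mathbf 1_B)(w)\ne0$. Looking at each factor, we find that $w+t\eta\in B$ for all small $t>0$. As $|I|=n$, this forces $I(B)=I$ and $\operatorname{aff}B=\operatorname{aff}C$. Moreover, $w+t\eta$ lies in the relative interior of $B$ for small $t>0$. So neither $\psi$ nor any other member of $\mathcal C$ contributes to $(T\varphi)(w)$. Since $(T\mathbf 1_C)(w)=1$, we obtain $c_C=0$.

*Step 3: if $C$ is regular, there is $\varphi_C\in\mathcal N$ with $\chi(\varphi_C)=0$ and $\varphi_C-\mathbf 1_C\in\mathcal F_{n-1}$.* Write $C=\prod_k[a_k,b_k]$, and take $y\in\operatorname{aff}C$ belonging to $Q(w)$ for all $w\in C$. Since $y\notin Q(y)$, we have $y\notin C$. Thus $R=\{k:y_k\notin[a_k,b_k]\}$ is a non-empty subset of $I(C)$. For $k\in R$, let $\eta_k=1$ if $y_k>b_k$ and $\eta_k=-1$ if $y_k<a_k$. Define

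$$\varphi_C=\Big(\prod_{k\in R}L_k^{\eta_k}\Big)\mathbf 1_C.$$

This is the indicator of $C$ with the facets visible from $y$ removed. By (4), it is a sum over the subsets $R'\subset R$ of $(-1)^{|R'|}$ times the indicator of a face of $C$ of dimension $n-|R'|$. Hence $\varphi_C-\mathbf 1_C\in\mathcal F_{n-1}$ and $\chi(\varphi_C)=(1-1)^{|R|}=0$.

To see that $\varphi_C\in\mathcal N$, suppose that $(D^\sigma\varphi_C)(w)\ne0$. Each one-variable factor is then non-zero, and in particular $w\in C$.

- If $k\notin R$, then $\sigma_k(u-w_k)\le0$ for all $u\in[a_k,b_k]$, and so for $u=y_k$.
- If $k\in R$, then $\sigma_k\neq\eta_k$, because $(\mathrm{Id}-L^\eta)L^\eta=0$. Since $y_k-w_k$ has the sign $\eta_k$, we again have $\sigma_k(y_k-w_k)\le0$.

Thus $y\in Q(w)\cap O_\sigma(w)$, and $(w,\sigma)$ is not free.

*Step 4: conclusion.* By (6) and Steps 2 and 3, the function

$$\varphi-\sum_{C\text{ regular}}c_C\varphi_C$$

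belongs to $\mathcal N\cap\mathcal F_{n-1}$, and $\chi$ takes the same value on it as on $\varphi$. By the induction hypothesis, $\chi(\varphi)=0$. □

### 4.2. Equilibrium and quasi-equilibrium problems

**Proposition 4.2.** *Let $A\subset E$ be a product of polytopes. Let $Q:A\rightrightarrows A$ have separably convex values and satisfy $z\notin Q(z)$ for all $z$. Assume the following:*

(T) *whenever $A'\subset A$ is a product of polytopes, $z\in A'$ and $Q(z)\cap A'\neq\emptyset$, some $y\in A'$ belongs to $Q(w)$ for all $w\in A'$ near $z$.*

*Then $Q(z)=\emptyset$ for some $z\in A$.*

**Proof.** Identify $\operatorname{aff}A_\nu$ with $\mathbb R^{d_\nu}$ by an affine homeomorphism. The case where $A$ is a point is trivial. Otherwise, extend $Q$ to $\mathbb R^d$ by setting $Q(w)=A$ for $w\notin A$. We still have $w\notin Q(w)$, and Lemma 3.5 gives condition (a) of Theorem 4.1.

For condition (b), suppose that $Q(w)$ meets $H=H_I(w)$. Then $A'=A\cap H$ is a product of polytopes. If $w\notin A$, any $y\in A'$ works, because $A$ is closed. If $w\in A$, take $y\in A'$ from (T). This point also belongs to $Q(w')=A$ for every $w'\notin A$.

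Apply Theorem 4.1 to a box containing $A$. The resulting point has $Q(w)=\emptyset$, and therefore lies in $A$. □

We can now prove the main result of this section. For $p=1$, its two parts are the theorems of Fan–Browder [7] and Ky Fan [13].

**Theorem 4.3.** *Assume that every $Z_\nu$ is compact.*

(i) *If $Q:Z\rightrightarrows Z$ has open fibres and non-empty separably convex values, then $Q$ has a fixed point.*

(ii) *Let $f:Z\times Z\to\mathbb R$ satisfy the following, for all $y,z\in Z$:*

- $f(z,z)\ge0$;
- *$f(z,\cdot)$ is separably quasiconvex;*
- *the set $\{w\in Z:f(w,y)\ge0\}$ is closed.*

*Then there is $\hat z\in Z$ with $f(\hat z,y)\ge0$ for all $y\in Z$.*

**Proof.** (i) Finitely many fibres $Q^{-1}(y_1),\dots,Q^{-1}(y_m)$ cover $Z$. Let $A\subset Z$ be a product of polytopes containing $y_1,\dots,y_m$. On $A$, the map $z\mapsto Q(z)\cap A$ has non-empty separably convex values. It satisfies (T) because its fibres are open. By Proposition 4.2, it must have a fixed point.

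(ii) The map $Q(z)=\{y\in Z:f(z,y)<0\}$ has open fibres, separably convex values and no fixed point. By (i), one of its values is empty. □

The functions $\Psi$ and $h_\nu$ representing $f(z,\cdot)$ may depend on $z$ in an arbitrary way.

**Corollary 4.4.** *Let $Z$ and $f$ be as in Theorem 4.3(ii). Assume that $K=\prod_\nu K_\nu$, where each $K_\nu:X\rightrightarrows Z_\nu$ has open fibres and non-empty convex values. If $P$ has a continuous selection and $\operatorname{Fix}(S)$ is closed, then problem (1) has a P-solution.*

**Proof.** We use the reduction of Borglin and Keiding [6]. Let $\pi$ be a continuous selection of $P$. The set $F=\{z:(\pi(z),z)\in\operatorname{Fix}(S)\}$ is closed. Define

$$Q(z)=\begin{cases}\{y\in K(\pi(z)):f(z,y)<0\},&z\in F,\\ K(\pi(z)),&z\notin F.\end{cases}$$

This map has separably convex values and no fixed point. Its fibres

$$Q^{-1}(y)=\pi^{-1}(K^{-1}(y))\cap\big(\{z:f(z,y)<0\}\cup(Z\setminus F)\big)$$

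are open. By Theorem 4.3(i), $Q(\hat z)=\emptyset$ for some $\hat z$. Since $K$ has non-empty values, $\hat z\in F$. Hence $(\pi(\hat z),\hat z)$ satisfies (1). □

## 5. Applications to games

Consider a game with strategy sets $Z_\nu$ and costs $\theta_\nu:Z\to\mathbb R$. We call it *quasiconvex* if every $\theta_\nu(\cdot,z^{-\nu})$ is quasiconvex, and *compact* if every $Z_\nu$ is compact. A profile $y$ *upsets* a profile $z$ if

$$\theta_\nu(y^\nu,z^{-\nu})<\theta_\nu(z)\quad\text{for at least one }\nu.$$

The Nash equilibria are the profiles that no $y$ upsets.

The game has the *single deviation property* if, for every $z$ that is not an equilibrium, some $y\in Z$ upsets all points of a neighbourhood of $z$. The player who gains may vary from point to point. If $f^{NI}(w,y)<0$, then $y$ upsets $w$. So the property holds whenever the map $U$ in (2) is transfer closed valued.

Given $P$ and $K=\prod_\nu K_\nu$, a point $\hat x$ is a *P-equilibrium* if there is $\hat z$ such that $(\hat x,\hat z)\in\operatorname{Fix}(S)$ and no $y\in K(\hat x)$ upsets $\hat z$. Considering unilateral deviations shows that these points are exactly the P-solutions for $f^{NI}$.

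In the examples, $s(t)=1$ for $t\ge0$ and $s(t)=-1$ for $t<0$.

### 5.1. Games with any finite number of players

**Theorem 5.1.** *Consider a quasiconvex game.*

(i) *If its restriction to every product of polytopes in $Z$ has the single deviation property, then every such restriction has a Nash equilibrium. In particular, $\{U(y)\}_{y\in Z}$ has the finite intersection property.*

(ii) *The hypothesis of* (i) *holds if every $U(y)$ is closed. If, in addition, one of these sets is compact, then the game has a Nash equilibrium.*

*In particular, a compact quasiconvex game has a Nash equilibrium whenever $f^{NI}$ is upper semicontinuous in its first argument.*

**Proof.** (i) Let $A\subset Z$ be a product of polytopes, and put $Q(z)=\{y\in A:y\text{ upsets }z\}$ for $z\in A$. By Remark 3.2, with $h_\nu=\theta_\nu(\cdot,z^{-\nu})$, this set is separably convex. It does not contain $z$. Condition (T) is the single deviation property of the restrictions to the sets $A'$. Proposition 4.2 therefore gives an equilibrium of the restriction to $A$. This point lies in $U(y)$ for all $y\in A$.

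(ii) If $z\in A$ is not an equilibrium of the restriction to $A$, a unilateral deviation gives $y\in A$ with $z\notin U(y)$. This $y$ upsets every point of the open set $Z\setminus U(y)$. Hence (i) applies. If one $U(y)$ is compact, then $\bigcap_yU(y)\ne\emptyset$, and this intersection is the set of Nash equilibria. □

Theorem 5.1 complements the theorems based on secure payoffs. The following simple example shows that its hypotheses do not imply the better-reply security of [24].

**Example 5.2.** On $Z=[-1,1]^2$, let

$$(\theta_1(z),\theta_2(z))=\begin{cases}(-z^1,\,0),&z^2=0,\\ (z^1,\,4),&z^2\ne0.\end{cases}$$

The game is quasiconvex. The difference $f^{NI}(z,y)-\theta_2(y)$ equals $z^1-y^1$ if $z^2=0$, and $y^1-z^1-4$ otherwise. Since $y^1-z^1\le2$, it is upper semicontinuous in $z$.

The origin is not an equilibrium, and both costs vanish there. Yet neither player has a strategy giving a negative cost against all nearby strategies of the other. So the game is not better-reply secure. Moreover, $f^{NI}(0,\cdot)$ is not quasiconvex: its sublevel set at level $7/2$ is $\{y^2=0\}\cup\{y^1\ge1/2\}$. □

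**Remark 5.3.** Corollary 4.4 applies to $f^{NI}$ in any compact quasiconvex game with closed sets $U(y)$, and yields P-equilibria. Open fibres cannot be replaced there by continuity of $K$. Take $X=Z=[-1,1]^2$, $P=\mathrm{Id}$ and

$$K(x)=\{-x^2\}\times[-1,1],\qquad\theta_1(z)=-2s(z^1),\qquad\theta_2(z)=-s(z^1)z^2.$$

Then $f^{NI}(z,y)=-2s(y^1)+s(z^1)(2+z^2-y^2)$ is upper semicontinuous in $z$. A P-equilibrium would satisfy $z^1=-z^2=-s(z^1)$, which is impossible. □

### 5.2. Nash games under transfer conditions

We now determine when closedness can be replaced by transfer closedness. Let $G$ be a directed graph on $\{1,\dots,p\}$, without loops or repeated arcs. In the spirit of [15], a *$G$-game* is a game in which $\theta_\nu$ depends only on $z^\nu$ and on those $z^\mu$ for which $\mu\to\nu$ is an arc.

**Theorem 5.4.** *The following statements are equivalent.*

(a) *No directed cycle of $G$ has an exit; that is, every vertex on a directed cycle has exactly one outgoing arc.*

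(b) *Every compact quasiconvex $G$-game with the single deviation property has a Nash equilibrium.*

(c) *Every compact quasiconvex $G$-game for which $U$ is transfer closed valued has a Nash equilibrium.*

Every graph on two vertices satisfies (a), which gives the following.

**Corollary 5.5.** *Every compact quasiconvex two-player game with the single deviation property has a Nash equilibrium.*

For compact games with bounded costs, better-reply security implies the single deviation property [19, 25]. Corollary 5.5 thus contains the two-player case of Reny's theorem [24] in Hausdorff spaces.

The proof of Theorem 5.4 rests on a lemma that assumes no continuity of the costs. We include a parameter $x$ for use in Section 5.3. Given $y_1,\dots,y_m\in Z$, let $\Delta$ be the unit simplex of $\mathbb R^m$, and let $\Lambda=\Delta^p$ carry the maximum norm. Define $\zeta:\Lambda\to Z$ by $\zeta(\lambda)^\nu=\sum_k\lambda_k^\nu y_k^\nu$.

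**Lemma 5.6.** *Consider a quasiconvex $G$-game, where each vertex of $G$ has at most one outgoing arc. Let $X$ be a non-empty compact convex subset of a locally convex Hausdorff space, and let $P:Z\rightrightarrows X$ have closed graph and non-empty convex values. Let $\beta_1,\dots,\beta_m:X\to\mathbb R$ be continuous, with $\max_k\beta_k>0$ on $X$. Then there are $\lambda\in\Lambda$ and $x\in P(\zeta(\lambda))$ such that:*

(i) *$\beta_k(x)\ge0$ whenever $\lambda_k^\nu>0$ for some $\nu$;*

(ii) *if $\beta_k(x)>0$, every neighbourhood of $\zeta(\lambda)$ in $Z$ contains a point that $y_k$ does not upset.*

**Proof.** *Step 1: truncation.* Fix $0<\varepsilon<1/m$ and define $\tau:\Lambda\to\Lambda$ by

$$\tau(\lambda)_k^\nu=\frac{(\lambda_k^\nu-\varepsilon)^+}{\sum_l(\lambda_l^\nu-\varepsilon)^+}.$$

The denominator lies in $[1-m\varepsilon,1]$, so $\|\tau(\lambda)-\lambda\|\le(m+1)\varepsilon$. Let $F_{\nu k}$ be the set of $\lambda\in\Lambda$ such that

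$$\theta_\nu\big(y_l^\nu,\zeta(\tau(\lambda))^{-\nu}\big)\le\theta_\nu\big(y_k^\nu,\zeta(\tau(\lambda))^{-\nu}\big)\quad\text{for all }l\text{ with }\lambda_l^\nu>0. \tag{7}$$

This set is non-empty, since it contains every $\lambda$ with $\lambda^\nu_k=1$. For any $\lambda$ and $\nu$, choosing an index of largest cost in the support of $\lambda^\nu$ shows that

$$\lambda\in F_{\nu k}\quad\text{for some }k\text{ with }\lambda_k^\nu>0. \tag{8}$$

*Step 2: a fixed point.* This step is a parametric form of Peleg's KKM lemma for products of simplices [22]. The functions

$$g_{\nu k}(x,\lambda)=\min\{\beta_k(x),\operatorname{dist}(\lambda,F_{\nu k})\}$$

are continuous. By Theorem 2.1, the map

$$(x,\lambda)\mapsto P(\zeta(\lambda))\times\prod_\nu\operatorname*{arg\,max}_{\alpha\in\Delta}\sum_k\alpha_kg_{\nu k}(x,\lambda)$$

has a fixed point $(x_\varepsilon,\lambda_\varepsilon)$.

For each $\nu$, the number $\max_kg_{\nu k}(x_\varepsilon,\lambda_\varepsilon)$ is non-negative, and it is attained at every index in the support of $\lambda_\varepsilon^\nu$. By (8), it equals $0$. Thus (i) holds at $(x_\varepsilon,\lambda_\varepsilon)$, and

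$$\beta_k(x_\varepsilon)>0\quad\Longrightarrow\quad\lambda_\varepsilon\in\operatorname{cl}F_{\nu k}\ \text{ for all }\nu.$$

*Step 3: one profile for all players.* Fix $k$ with $\beta_k(x_\varepsilon)>0$. For each $\nu$, choose $\lambda[\nu]\in F_{\nu k}$ with $\|\lambda[\nu]-\lambda_\varepsilon\|<\varepsilon/2$. Let $\mu^+$ be the end of the arc leaving $\mu$, and put $\mu^+=\mu$ if there is no such arc. Define

$$\bar\lambda^\mu=\tau(\lambda[\mu^+])^\mu\quad(\mu=1,\dots,p),\qquad w=\zeta(\bar\lambda).$$

Then $\|\bar\lambda-\lambda_\varepsilon\|\le(m+2)\varepsilon$.

Fix a player $\nu$. Every arc $\mu\to\nu$ has $\mu^+=\nu$, so

$$\theta_\nu(\cdot,w^{-\nu})=\theta_\nu\big(\cdot,\zeta(\tau(\lambda[\nu]))^{-\nu}\big).$$

If $\bar\lambda_l^\nu>0$, then $\lambda[\nu^+]_l^\nu>\varepsilon$, and therefore $\lambda[\nu]_l^\nu>0$. Quasiconvexity and (7), applied to $\lambda[\nu]$, now give

$$\theta_\nu(w)\le\max_{l:\ \bar\lambda_l^\nu>0}\theta_\nu(y_l^\nu,w^{-\nu})\le\theta_\nu(y_k^\nu,w^{-\nu}).$$

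Hence $y_k$ does not upset $w$.

*Step 4: the limit.* Let $(x,\lambda)$ be the limit of a subnet of $(x_\varepsilon,\lambda_\varepsilon)$ as $\varepsilon\downarrow0$. Closedness of the graph of $P$ gives $x\in P(\zeta(\lambda))$, and (i) passes to the limit. If $\beta_k(x)>0$, then eventually $\beta_k(x_\varepsilon)>0$, and the points $w$ of Step 3 converge to $\zeta(\lambda)$. This proves (ii). □

**Proof of Theorem 5.4.** (a)⇒(b). Suppose that there is no equilibrium. By compactness, there are an open cover $V_1,\dots,V_m$ of $Z$ and profiles $y_1,\dots,y_m$ such that $y_k$ upsets every point of $V_k$.

Let $J$ be the set of vertices lying on directed cycles. By (a), no arc goes from $J$ to its complement. The graph induced on the complement is acyclic. We can therefore order the players outside $J$ so that each is influenced only by earlier ones. In this order, let each such player $\nu$ choose a strategy of least cost among $y_1^\nu,\dots,y_m^\nu$, and freeze these choices. Whatever the players in $J$ do, no frozen player gains by switching to any $y_k^\nu$.

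If $J=\emptyset$, this is already a contradiction. Otherwise, apply Lemma 5.6 to the remaining game on $J$, with $X$ a point and every $\beta_k=1$. The resulting profile, completed by the frozen strategies, lies in some $V_k$. By part (ii) of the lemma, $V_k$ contains a point that $y_k$ does not upset, a contradiction.

(b)⇒(c). Transfer closedness of $U$ implies the single deviation property.

(c)⇒(a). Suppose that (a) fails, and take a shortest directed cycle having a vertex with a second outgoing arc. That arc ends outside the cycle, since otherwise it would produce a shorter cycle through the same vertex. After relabelling, $G$ contains

$$1\to2\to\dots\to q\to1\qquad\text{and}\qquad1\to r,\qquad\text{where } q\ge2,\ r=q+1.$$

Give the players $\nu>r$ the strategy set $\{0\}$ and zero cost. For $\nu\le r$, let $Z_\nu=[-1,1]$ and define targets

$$t_1(z)=s(z^q),\qquad t_2(z)=-s(z^1),\qquad t_\nu(z)=s(z^{\nu-1})\ \ (3\le\nu\le q),\qquad t_r(z)=s(z^1).$$

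Set $\theta_\nu(z)=0$ if $z^\nu\ne t_\nu(z)$. If $z^\nu=t_\nu(z)$, set $\theta_\nu(z)=-2$ for $\nu\le q$ and $\theta_r(z)=-1$.

This is a compact quasiconvex $G$-game. The equations $z^\nu=t_\nu(z)$, $\nu\le q$, are incompatible, since they give $z^1=z^2=-z^1\in\{-1,1\}$. So there is no equilibrium.

It remains to show that $U$ is transfer closed valued. For each $z$ we find $y$ with $f^{NI}(w,y)\le-1$ for all $w$ near $z$. This gives $\bigcap_y\operatorname{cl}U(y)=\emptyset$, which suffices.

For $w$ near $z$, a coordinate $w^\nu$ can belong to $\{-1,1\}$ only if $w^\nu=z^\nu$. Hence either $w^\nu=z^\nu$ or $\theta_\nu(w)=0$. In both cases, a player with $y^\nu=z^\nu$ contributes a non-positive term to $f^{NI}(w,y)$.

*Case 1: some coordinate of $z$ on the cycle is non-zero.* There is a player $\mu\le q$ whose predecessor on the cycle has a non-zero coordinate and for whom $z^\mu\ne t_\mu(z)$. Otherwise, going round the cycle would give all the incompatible equations above. The function $t_\mu$ is constant near $z$. So $y=(t_\mu(z),z^{-\mu})$ satisfies $f^{NI}(w,y)\le-2$ near $z$.

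*Case 2: $z^1=\dots=z^q=0$.* Choose $a\in\{-1,1\}$ with $a\ne z^r$. Put $y^2=y^r=a$, and $y^\nu=z^\nu$ for the other players. For $w$ near $z$, we have $w^2\notin\{-1,1\}$ and $w^r\ne a$. If $s(w^1)=a$, player $r$ contributes $-1$ and player $2$ contributes $0$. If $s(w^1)=-a$, player $2$ contributes $-2$ and player $r$ contributes at most $1$. In either case $f^{NI}(w,y)\le-1$. □

**Remark 5.7.** For $q=2$, the last construction is a three-player game on $[-1,1]^3$. It shows that closedness in Theorem 4.3(ii) cannot in general be weakened to transfer closedness, although this weakening is valid in the classical case $p=1$. □

### 5.3. Generalized Nash equilibrium problems

We finally allow non-self constraint maps, with assumptions on $K$ and $P$ of the kind used in [1, Theorem 3.4]. Call a generalized game *admissible* if:

- the underlying game is compact and quasiconvex, and each $E_\nu$ is locally convex;
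- $X$ is a non-empty compact convex subset of a locally convex Hausdorff space;
- each $K_\nu:X\rightrightarrows Z_\nu$ is lower semicontinuous, with closed graph and non-empty convex values;
- $P:Z\rightrightarrows X$ has closed graph and non-empty convex values.

It has the *constrained single deviation property* if the following holds. Whenever $(x,z)\in\operatorname{Fix}(S)$ and some point of $K(x)$ upsets $z$, there are open neighbourhoods $N$ of $x$ and $V$ of $z$ such that

$$\text{for every }x'\in N,\text{ some }y\in K(x')\text{ upsets every point of }V. \tag{9}$$

In an admissible game this property holds when the costs are continuous, or pseudocontinuous as in [8]. Indeed, the relation "$y$ upsets $w$" is then open and $K$ is lower semicontinuous. Below, the graph $G$ restricts only the costs, not $K$ or $P$.

**Theorem 5.8.** *The following statements are equivalent.*

(a) *Every vertex of $G$ has at most one outgoing arc.*

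(b) *Every admissible generalized $G$-game with the constrained single deviation property has a P-equilibrium.*

*In particular,* (b) *holds for two players.*

**Proof.** (a)⇒(b). Suppose that there is no P-equilibrium. The union $\Omega$ of the sets $N\times V$ in (9) is then an open set containing $\operatorname{Fix}(S)$. For each $(x,z)\in\Omega$, some $y\in K(x)$ upsets all points of a neighbourhood of $z$.

For a product $W=\prod_\nu W_\nu$ of closed convex neighbourhoods of the origin, let

$$F_W=\{(x,z)\in X\times Z:\ x\in P(z),\ z\in K(x)+W\}.$$

These sets are compact, because $K$ and $P$ have compact graphs. They are directed downwards and their intersection is $\operatorname{Fix}(S)$. We can therefore fix $W$ with $F_W\subset\Omega$. By lower semicontinuity, each set

$$M(y)=\{x\in X:\ y\in K(x)+\operatorname{int}W\}$$

is open. It contains every $x$ with $y\in K(x)$.

Each point of $X\times Z$ lies in $\Omega$ or outside $F_W$. By compactness, we find finitely many open sets $N_k\times V_k$ covering $X\times Z$, and profiles $y_k\in Z$, such that $\operatorname{cl}N_k\subset M(y_k)$ and

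$$(N_k\times V_k)\cap F_W=\emptyset\qquad\text{or}\qquad y_k\text{ upsets every point of }V_k. \tag{10}$$

Urysohn's lemma gives continuous functions $\beta_k$ equal to $1$ on $\operatorname{cl}N_k$ and to $-1$ outside $M(y_k)$. Take $(x,\lambda)$ from Lemma 5.6 and put $z=\zeta(\lambda)$.

By part (i) of the lemma, $\lambda_k^\nu>0$ implies $y_k^\nu\in K_\nu(x)+W_\nu$. This set is convex, so $(x,z)\in F_W$. Choose $k$ with $(x,z)\in N_k\times V_k$. By (10), $y_k$ upsets every point of $V_k$. Since $\beta_k(x)=1$, this contradicts part (ii) of the lemma.

(b)⇒(a). Suppose, after relabelling, that $G$ contains $1\to2$ and $1\to3$. Give any further players a single strategy and zero cost, and omit them from the notation. Let $X=Z=[-1,1]^3$, $P=\mathrm{Id}$ and $K(x)=\{x^2\}\times[-1,1]^2$. Put $\theta_1=0$. Let $\theta_2(z)=-1$ if $z^2=-s(z^1)$ and $\theta_3(z)=-1$ if $z^3=s(z^1)$, each cost being zero otherwise.

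This generalized $G$-game is admissible, and $\operatorname{Fix}(S)=\{(z,z):z^1=z^2\}$. A P-equilibrium would satisfy $z^2=-s(z^2)$, so there is none.

To verify (9), let $z^1=z^2$, and give $y$ the first coordinate prescribed by $K(x')$. If $z^1\ne0$, take $y^2=-s(z^1)$ and any $y^3$. Player $2$ then gains at every $w$ near $z$. If $z^1=0$, take $y^2=y^3=a$, where $a\in\{-1,1\}$ and $a\ne z^3$. At every $w$ near $z$, player $3$ gains if $s(w^1)=a$, and player $2$ gains otherwise. Thus the constrained single deviation property holds, and (b) fails. □

## References

[1] D. Aussel, J. Cotrina: *Quasi-equilibrium problems with non-self constraint maps in topological spaces. Necessary and sufficient conditions for the existence of solutions*, J. Convex Analysis 32/1 (2025) 71–89.

[2] D. Aussel, A. Sultana, V. Vetrivel: *On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems*, J. Optim. Theory Appl. 170 (2016) 818–837.

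[3] T. Banchoff: *Critical points and curvature for embedded polyhedra*, J. Differential Geometry 1 (1967) 245–256.

[4] P. Barelli, I. Meneghel: *A note on the equilibrium existence problem in discontinuous games*, Econometrica 81 (2013) 813–824.

[5] M. R. Baye, G. Tian, J. Zhou: *Characterizations of the existence of equilibria in games with discontinuous and non-quasiconcave payoffs*, Rev. Econ. Studies 60 (1993) 935–948.

[6] A. Borglin, H. Keiding: *Existence of equilibrium actions and of equilibrium: A note on the "new" existence theorems*, J. Math. Economics 3 (1976) 313–316.

[7] F. E. Browder: *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. 177 (1968) 283–301.

[8] C. Calderón, J. Cotrina: *Remarks on projected solutions for generalized Nash games*, arXiv:2307.13171 (2023).

[9] J. Cotrina, Y. García: *Equilibrium problems: Existence results and applications*, Set-Valued Var. Analysis 26 (2018) 159–177.

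[10] J. Cotrina, J. Zúñiga: *Quasi-equilibrium problems with non-self constraint map*, J. Global Optimization 75 (2019) 177–197.

[11] G. Debreu, T. C. Koopmans: *Additively decomposed quasiconvex functions*, Math. Programming 24 (1982) 1–38.

[12] K. Fan: *Fixed-point and minimax theorems in locally convex topological linear spaces*, Proc. Nat. Acad. Sci. USA 38 (1952) 121–126.

[13] K. Fan: *A minimax inequality and applications*, in: *Inequalities III*, O. Shisha (ed.), Academic Press, New York (1972) 103–113.

[14] I. L. Glicksberg: *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. 3 (1952) 170–174.

[15] M. Kearns, M. L. Littman, S. Singh: *Graphical models for game theory*, in: *Proc. 17th Conference on Uncertainty in Artificial Intelligence* (2001) 253–260.

[16] D. A. Klain, G.-C. Rota: *Introduction to Geometric Probability*, Cambridge University Press, Cambridge (1997).

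[17] J. Lawrence: *Lopsided sets and orthant-intersection by convex sets*, Pacific J. Math. 104 (1983) 155–173.

[18] A. McLennan, P. K. Monteiro, R. Tourky: *Games with discontinuous payoffs: A strengthening of Reny's existence theorem*, Econometrica 79 (2011) 1643–1664.

[19] R. Nessah, G. Tian: *Existence of equilibria in discontinuous games*, MPRA Paper 41206 (2008, revised 2010).

[20] R. Nessah, G. Tian: *Existence of solution of minimax inequalities, equilibria in games and fixed points without convexity and compactness assumptions*, J. Optim. Theory Appl. 157 (2013) 75–95.

[21] H. Nikaidô, K. Isoda: *Note on noncooperative convex games*, Pacific J. Math. 5 (1955) 807–815.

[22] B. Peleg: *Equilibrium points for open acyclic relations*, Canad. J. Math. 19 (1967) 366–369.

[23] P. Prokopovych: *The single deviation property in games with discontinuous payoffs*, Economic Theory 53 (2013) 383–402.

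[24] P. J. Reny: *On the existence of pure and mixed strategy Nash equilibria in discontinuous games*, Econometrica 67 (1999) 1029–1056.

[25] P. J. Reny: *Further results on the existence of Nash equilibria in discontinuous games*, working paper, University of Chicago (2009).

[26] P. J. Reny: *Nash equilibrium in discontinuous games*, Economic Theory 61 (2016) 553–569.
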